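# Meta-Learning Beyond the Accelerated Rate on Shifted Convex Landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learned update rule can solve shifted copies of a least-squares problem in one step, because it can learn the inverse Hessian. We ask what meta-learning can achieve when the shared landscape is an arbitrary smooth, strongly convex function. The best preconditioner then only lowers the condition number to some value $\kappa_*$, and acceleration gives a step count proportional to $\sqrt{\kappa_*}$. We prove that a learned optimizer achieves $\kappa_*^{1/3}$, up to a logarithmic factor, for every such landscape and in every dimension. Each of its updates is an unconstrained quadratic program. Meta-training uses only gradients and runs in expected polynomial time. A single training task suffices if the dimension is allowed to enter the logarithm.

## I. Introduction

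The cost of solving one smooth, strongly convex problem with gradients is well understood. At condition number $\kappa$, accelerated gradient descent reaches relative error $\varepsilon$ in about $\sqrt\kappa\log(1/\varepsilon)$ steps [3]. In high dimension no method does better [2], even with randomization [4], [5]. Learned optimizers aim to escape this bound by practicing on related tasks.

Gautam, Pfrommer and Sojoudi [1] gave a clean instance in which this succeeds. They parameterize the update as a differentiable convex optimization (DCO) and consider tasks that are translates of one least-squares loss. Meta-training on $p$ tasks in dimension $p$ recovers the inverse Hessian, after which one step solves a new task. They leave guarantees for richer families to future work.

Their argument needs a constant Hessian. For a general landscape $f$, the corresponding one-step rule is $\theta\mapsto\theta-\nabla f^*(\nabla l(\theta))+\nabla f^*(0)$, where $l$ is the task loss and $f^*$ is the convex conjugate. This rule involves an arbitrary convex function of $p$ variables. A preconditioner has only $O(p^2)$ entries, but it may leave the condition number unchanged. The question is whether polynomial meta-training can do better than preconditioning followed by acceleration.

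### A. Contributions

We show that it can. Let $\kappa_*\le\kappa$ be the condition number of the landscape under the best fixed preconditioner. At constant failure probability, the guarantees compare as follows.

| Optimizer | Landscape | Gradient steps on a new task |
|---|---|---|
| Best untrained method [2]–[5] | general | $\Theta(\sqrt\kappa\log(1/\varepsilon))$ |
| Learned matrix [1] | quadratic | $1$ |
| Acceleration with the best preconditioner | general | $O(\kappa_*^{1/2}\log(\kappa/\varepsilon))$ |
| Theorem 1 | general | $O(\kappa_*^{1/3}\log(\kappa/\varepsilon))$ |

The meta-learner is not given the preconditioner or $\kappa_*$. We assume no continuity of the Hessian and no parametric form for $f$.

When tasks are translates, locating any point of the landscape also locates its minimizer. The optimizer may therefore choose where on the landscape to work, and we use two kinds of location.

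At learned *landmarks*, the landscape behaves as if its curvature were bounded by its average Hessian. There, $O(h)$ steps reduce the error in directions whose average curvature is below a threshold $h$.

At random *anchors*, the proximal map behaves in expectation like that of a quadratic. There, $O(\sqrt{\kappa_*/h})$ steps reduce the error in the remaining directions. The two costs balance at $h=\kappa_*^{1/3}$.

### B. Related Works

*1) Learned optimizers:* Update rules have been learned with recurrent networks [6] and by reinforcement learning [7]. Later theory guarantees convergence of learned methods [8], [9] or certifies their observed performance on unseen tasks [10]. Stored warm starts save steps, but the required memory is exponential in the dimension of the task parameter [11].

Our update is closest in form to the supervised descent method for image alignment [12] and to greedy learning to optimize [8], both of which learn step-dependent matrices. The conjugate rule above is an instance of dual space preconditioning [13]. We know of no earlier guarantee with an exponent below $1/2$ for general shifted landscapes and polynomial training cost.

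*2) Analytic tools:* Lemma 1 is a Gaussian form of quantitative differentiation, an idea due to Dorronsoro [15] and developed through heat flow by Hytönen and Naor [16]. Touching a convex function from above by a smooth function is classical in the study of second derivatives [17]. Optimization under a quadratic upper bound is studied in [18].

The reflected proximal map comes from Peaceman–Rachford splitting [19]. The search for a preconditioner by cutting planes follows Kunstner et al. [14]. The new ingredients are the procedure that learns landmarks by decreasing a Jensen gap, and its combination with randomly centered reflections.

### C. Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. Symmetric matrices are ordered by $\preceq$, and $[m]=\{1,\dots,m\}$. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^p$.

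## II. Background

### A. First-Order Methods

Throughout, $f:\mathbb R^p\to\mathbb R$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Its Hessian therefore exists almost everywhere and satisfies $I\preceq\nabla^2f\preceq\kappa I$. We define $\kappa_*$ as the smallest number for which some $S_*\succ0$ satisfies
$$\|y-y'\|_{S_*}^2\le\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le\kappa_*\|y-y'\|_{S_*}^2\quad\text{for all }y,y'.\tag{1}$$
Quadratics have $\kappa_*=1$. If the Hessian equals $I$ on one open set and $\kappa I$ on another, then $\kappa_*=\kappa$.

Let $\varphi$ be differentiable and $1$-strongly convex in a norm $\|\cdot\|_P$, with minimizer $d^*$. Accelerated gradient descent starts from $d_0=w_1=0$ and $\mu_1=1$, and iterates
$$\begin{aligned}d_i&=\arg\min_d\Big\{\langle\nabla\varphi(w_i),d\rangle+\tfrac L2\|d-w_i\|_P^2\Big\},\\ \mu_{i+1}&=\tfrac12\Big(1+\sqrt{1+4\mu_i^2}\Big),\qquad w_{i+1}=d_i+\tfrac{\mu_i-1}{\mu_{i+1}}(d_i-d_{i-1}).\end{aligned}\tag{2}$$
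Suppose that for every $i\le k$,
$$\varphi(d_i)\le\varphi(w_i)+\langle\nabla\varphi(w_i),d_i-w_i\rangle+\tfrac L2\|d_i-w_i\|_P^2.\tag{3}$$
Then $\varphi(d_k)-\varphi(d^*)\le2L\|d^*\|_P^2/(k+1)^2$. This is [20, Theorem 4.4], whose proof uses smoothness only through (3). Strong convexity then gives
$$\|d_k-d^*\|_P\le\frac{2\sqrt L}{k+1}\|d^*\|_P.\tag{4}$$

### B. Proximal Maps

For $P\succ0$, define
$$\operatorname{prox}(a)=\arg\min_z\big\{f(z)+\tfrac12\|z-a\|_P^2\big\},\qquad R(a)=2\operatorname{prox}(a)-a.$$
We have $z=\operatorname{prox}(a)$ exactly when $a=z+P^{-1}\nabla f(z)$, and then $R(a)=z-P^{-1}\nabla f(z)$. Since $\nabla f$ is monotone, both $R$ and $\operatorname{prox}$ are nonexpansive in $\|\cdot\|_P$.

### C. Gaussian Measures

The laws $\mathcal N(v,\Gamma)$ and $\mathcal N(0,\Gamma)$ have total variation distance at most $\|v\|_{\Gamma^{-1}}/\sqrt{2\pi}$. Their chi-square divergence is $\exp(\|v\|^2_{\Gamma^{-1}})-1$.

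For a Lipschitz map $g:\mathbb R^p\to\mathbb R^p$ with Jacobian $\nabla g$, integration by parts gives $\mathbb E[g(\xi)\xi^\top]=\mathbb E\nabla g(\xi)$. The Poincaré inequality gives $\mathbb E\|g(\xi)-\mathbb Eg(\xi)\|^2\le\mathbb E\|\nabla g(\xi)\|_F^2$.

## III. Meta-Optimization Framework

Tasks are drawn independently from a distribution $\mathcal D$. Task $\mathcal T_i$ has loss
$$l_i(\theta)=f(\theta-\Delta_i)\tag{5}$$
and minimizer $\theta_i^*$. Up to scaling, the family analyzed in [1] is the case $f(\theta)=\|X\theta-y\|^2$.

### A. Inner Optimization Loop

On a target task $l=f(\cdot-\Delta)$, the optimizer evaluates $\nabla l$ at $T$ points and returns a parameter $\hat\theta$. We call $e=\theta-\Delta$ the *error* of an iterate $\theta$. For every offset $x$,
$$\nabla l(\theta+x)=\nabla f(x+e).\tag{6}$$
The optimizer can thus observe the effect of its unknown error at any chosen point $x$ of the landscape.

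### B. Meta-Learning Loop

The meta-learner knows $p$, $\kappa$, a radius $r$, an accuracy $\varepsilon$ and a confidence parameter $\delta$. It accesses training tasks only through their gradients. We count operations in exact real arithmetic, with eigendecompositions and random sampling as primitives.

Replacing $f$ by one of its translates does not change the family (5). A training loss can therefore serve as $f$, so we may assume that the meta-learner can query $\nabla f$. By (6), it can then simulate the inner loop from any initial error.

Section IV also assumes a sampler for initial errors $e_0$ with $\mathbb E\|e_0\|^2\le r^2$. We construct that sampler in Section V-E.

## IV. Differentiable Convex Optimizers

### A. The Anchored Optimizer

The optimizer runs for $K$ epochs. All epochs share a number $\chi\in[1,2\kappa]$, which is a guess for $\kappa_*$, and two matrices $I\preceq S\preceq4\kappa I$ and $I\preceq H\preceq\kappa I$. Set
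$$h=\chi^{1/3},\quad P=H+hS,\quad n=\lceil51200h\rceil,\quad n'=\lceil1400h\rceil,\quad m=200.$$
Each epoch has its own landmark $x$, matrix $W\succeq P$ and anchors $z_1,\dots,z_m$. The gradients of $f$ at these points are stored with them. An epoch consists of two phases.

*1) Descent phase:* Let $\theta^{(1)}$ be the incoming iterate. For $t\in[n]$, compute
$$\begin{aligned}G^{(t)}&=\nabla l(\theta^{(t)}+x)-\nabla f(x),\\ \theta^{(t+1)}&=\arg\min_\theta\big\{\langle G^{(t)},\theta\rangle+2\|\theta-\theta^{(t)}\|_W^2\big\}=\theta^{(t)}-\tfrac14W^{-1}G^{(t)}.\end{aligned}\tag{7}$$
Let $\bar\theta=\frac1n\sum_{t=1}^n\theta^{(t)}$.

*2) Reflection phase:* For each $j\in[m]$, run $n'$ steps of (2), with $L=3h^2$, on
$$\varphi_j(d)=l(\bar\theta+z_j+d)-\langle\nabla f(z_j),d\rangle+\tfrac12\|d\|_P^2.$$
Call the result $\hat d_j$. The epoch returns
$$\theta^+=\bar\theta+\frac2m\sum_{j=1}^m\hat d_j.\tag{8}$$

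In total the optimizer evaluates $T=K(n+mn')=O(K\chi^{1/3})$ gradients. We write $e^{(t)},\bar e,e^+$ for the errors of $\theta^{(t)},\bar\theta,\theta^+$. By (6), they depend on the task only through the incoming error, and a zero error stays zero.

### B. Meta-Training

For given $S$ and $\chi$, define
$$\Lambda=9\kappa^2,\qquad K=\Big\lceil\log_2\frac{\sqrt{8\Lambda/\delta}}{\varepsilon}\Big\rceil,\qquad\rho_k=2^{-k}\sqrt\Lambda\,r,\qquad\alpha=\frac\delta{10K},$$
$$\nu=\frac{4\kappa^5p\Lambda}\alpha,\qquad U=\Big\lceil\frac{4\kappa\nu n}{\alpha^2}\Big\rceil,\qquad\sigma_{\min}=2\kappa\rho_0\sqrt{\nu/\alpha}.$$
Note that $I\preceq S\preceq P\preceq\Lambda I$. Within epoch $k\in\{0,\dots,K-1\}$, write $\rho=\rho_k$ and $\beta=\rho^2/n$.

The meta-learner checks two conditions on simulated runs. First, descent step $t$ is a *violation* if
$$\|G^{(t)}\|_{W^{-1}}^2>4\langle G^{(t)},e^{(t)}\rangle+4\beta.\tag{9}$$
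Second, a pair of points $y,y'$ is *consistent* if
$$\tfrac14\|y-y'\|_S^2\le\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\le\chi\|y-y'\|_S^2.\tag{10}$$
The pairs of a descent phase are $(x,x+e^{(t)})$. The pairs of a reflection phase are $(z_j+\bar e+w_i,\ z_j+\bar e+d_i)$, where $w_i,d_i$ are the iterates of (2) for $\varphi_j$. A phase, epoch or run is consistent if all its pairs are.

To draw a *censored error* for epoch $k$, sample $e_0$ and simulate the earlier epochs, resetting the error to zero in either of two cases:

- an epoch has just ended that contained a violation or was inconsistent;
- the error entering an epoch $j\le k$ has $\|e\|_P^2>\rho_j^2/\alpha$.

Censoring is used only in training and in the analysis.

Finally, for $\Gamma\succ0$ let $Z=\sqrt\tau\,\Gamma^{1/2}\xi$, where $\tau$ is an independent exponential variable of mean one. Define the smoothed Hessian and the *Jensen gap*
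$$M(x)=\mathbb E\nabla^2f(x+Z),\qquad J(x)=\mathbb Ef(x+Z)-f(x)\ge0.$$

---

**Algorithm 1: Meta-training for given $S$ and $\chi$**

First compute $(c,\sigma,b,H)$ as in Lemma 1 below. Then, for $k=0,\dots,K-1$:

1. Let $\Sigma=\mathbb E[ee^\top]$ for a censored error $e$. From samples, compute $\hat\Sigma$ with
$$\Sigma+\tfrac{\rho^2}pP^{-1}\preceq\hat\Sigma\preceq\Sigma+\tfrac{3\rho^2}pP^{-1}.\tag{11}$$
Set $\Gamma=\nu\hat\Sigma$.
2. Draw $x\sim\mathcal N(c,\sigma^2I)$.
3. From samples, compute $\hat M$ with $I\preceq\hat M\preceq\kappa I$ and $\|\hat M-M(x)\|\le\frac12$. Set $W=\hat M+P$.
4. If $x$ has moved fewer than $U$ times, simulate the descent phase on $\lceil\alpha^{-1}\log(U/\alpha)\rceil$ fresh censored errors. If some run has a violation, take $G$ from its first violating step, move $x\leftarrow x\pm\frac12W^{-1}G$ with a fair random sign, and return to step 3.
5. For each $j\in[m]$, draw an independent $y\sim\mathcal N(c,\sigma^2I)$ and set $a_j=a(y)$, where
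$$a(y)=y+P^{-1}\big(b+H(y-c)\big).$$
Run gradient descent on $f(z)+\frac12\|z-a_j\|_P^2$ from $y$ until the gradient norm is at most $\rho/400$. Store the result as $z_j$.

---

Steps 1 and 3 meet their specifications with high probability, as shown in the proof of Proposition 1. An outer search, described in Section V-D, chooses $S$ and $\chi$.

## V. Theory

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $f$ be $1$-strongly convex with a $\kappa$-Lipschitz gradient, let the tasks have the form (5), and let $\varepsilon,\delta\in(0,\frac12)$. In each setting below, a meta-training algorithm returns an anchored optimizer with a random initial iterate. Its expected number of training tasks, gradient evaluations and operations is polynomial in $p$, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$. The stated guarantee holds with probability at least $1-\delta$ over meta-training.*

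*(a) Let $\mathcal D$ be any task distribution with $\mathbb E\|\theta^*\|^2\le r^2$. On a new task from $\mathcal D$, the optimizer achieves $\|\hat\theta-\theta^*\|\le\varepsilon r$ with probability at least $1-\delta$, using*
$$T\le C\kappa_*^{1/3}\log\frac\kappa{\varepsilon\delta}$$
*gradient evaluations.*

*(b) Suppose only one training task is available, and $\|\theta_1^*\|\le r$. On every translate of $f$ with $\|\theta^*\|\le r$, the optimizer achieves $\|\hat\theta-\theta^*\|\le\varepsilon r$ with probability at least $1-\delta$ over its initial iterate, using*
$$T\le C\kappa_*^{1/3}\log\frac{p\kappa}{\varepsilon\delta}$$
*gradient evaluations.*

We first analyze the anchors and the landmarks separately. We then show that each epoch halves the error, choose $S$ and $\chi$, and construct the sampler.

### A. Anchors

**Lemma 1.** *With $\operatorname{poly}(p,\kappa,1/\delta)$ gradient evaluations, one can compute vectors $c,b$, a scale $\sigma$ with $1\le\sigma/\sigma_{\min}\le2^{\operatorname{poly}(p,\kappa,1/\delta)}$, and a matrix $I\preceq H\preceq\kappa I$ such that, with probability at least $1-\delta/4$,*
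$$\mathbb E\|\nabla f(c+\sigma\xi)-b-\sigma H\xi\|^2\le\sigma^2,\qquad\mathbb E\nabla^2f(c+\sigma\xi)\preceq H+I.\tag{12}$$

*Proof.* Let $D=\lceil800p\kappa^2/\delta\rceil$, $\lambda=20\kappa\sqrt p$, and $\sigma_j=\sigma_{\min}\lambda^{D-j}$ for $j\in[D+1]$. Let $y_j=\sum_{i\le j}\sigma_i\xi_i$ with independent standard Gaussians $\xi_i$. For $0\le j\le D$, put
$$g_j(y)=\mathbb E\nabla f(y+y_{D+1}-y_j),\qquad H_j=\nabla g_j(y_j)=\mathbb E[\nabla^2f(y_{D+1})\mid\xi_1,\dots,\xi_j].$$
The $H_j$ form a martingale with $\|H_j\|_F^2\le p\kappa^2$. Hence $\sum_{j=1}^D\mathbb E\|H_j-H_{j-1}\|_F^2\le p\kappa^2$.

Choose $j\in[D]$ uniformly, and set $c=y_{j-1}$ and $\sigma=\sigma_j$. By Markov's inequality, with probability at least $1-\delta/8$,
$$\mathbb E\big[\|H_j-H_{j-1}\|_F^2\mid j,c\big]\le1/100.$$
Fix such $j$ and $c$. The Poincaré inequality shows that $g_j(c+\sigma\xi)-\sigma H_{j-1}\xi$ is within $\sigma/10$ of a constant in $L^2$. Moreover, for every $y$,
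$$\|\nabla f(y)-g_j(y)\|\le\kappa\Big(p\sum_{i>j}\sigma_i^2\Big)^{1/2}\le\frac{2\kappa\sqrt p\,\sigma}\lambda=\frac\sigma{10}.$$
Thus $\nabla f(c+\sigma\xi)$ is within $\sigma/5$ of an affine function of $\xi$ in $L^2$.

By integration by parts, its best affine approximation is $\bar b+\sigma\bar H\xi$, where $\bar b=\mathbb E\nabla f(c+\sigma\xi)$ and $\bar H=\mathbb E\nabla^2f(c+\sigma\xi)$. Let $u=(\nabla f(c+\sigma\xi)-\nabla f(c))/\sigma$. Then
$$\bar b=\nabla f(c)+\sigma\mathbb Eu,\qquad\bar H=\mathbb E[u\xi^\top],\qquad\|u\|\le\kappa\|\xi\|.$$
By Chebyshev's inequality, polynomially many samples give $\|b-\bar b\|\le\sigma/5$ and $\|H-\bar H\|_F\le1/5$ with probability at least $1-\delta/8$. Projecting $H$ onto the symmetric matrices between $I$ and $\kappa I$ preserves this bound. Both parts of (12) follow. ∎

The approximation error $\sigma$ in (12) is much larger than the errors we want to measure. The next lemma shows that it nevertheless controls the expected response to a small shift.

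**Lemma 2.** *Assume (12), and let $a=a(y)$ with $y\sim\mathcal N(c,\sigma^2I)$. For every $e$ with $\|e\|_S\le\sigma$,*
$$\big\|\mathbb E[R(a+e)-R(a)]\big\|_P\le4\sqrt h\,\|e\|_S.$$

*Proof.* Put $w(y)=\operatorname{prox}(a(y))-y$. Since $y=\operatorname{prox}(y+P^{-1}\nabla f(y))$, nonexpansiveness gives
$$\|w(y)\|_P\le\|\nabla f(y)-b-H(y-c)\|_{P^{-1}}.$$
As $P\succeq I$, (12) yields $\mathbb E\|w(y)\|_P^2\le\sigma^2$.

Let $Q=(P+H)^{-1}P$. Then $a(y+Qe)=a(y)+e$, so
$$R(a+e)-R(a)=(2Q-I)e+2\big(w(y+Qe)-w(y)\big).\tag{13}$$
We have $2Q-I=(P+H)^{-1}hS$. Using $hS\preceq P\preceq P+H$,
$$\|(2Q-I)e\|_P^2\le\|hSe\|_{(P+H)^{-1}}^2\le h\|e\|_S^2.$$
Since $P\succeq hI$ and $S\succeq I$, this also gives $\|Qe\|\le\frac12(\|e\|+\|(2Q-I)e\|)\le\|e\|_S$.

By Cauchy–Schwarz and the chi-square formula,
$$\big\|\mathbb E[w(y+Qe)-w(y)]\big\|_P\le\sigma\sqrt{\exp(\|Qe\|^2/\sigma^2)-1}\le\sqrt2\,\|e\|_S.$$
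The mean of (13) therefore has $P$-norm at most $(\sqrt h+2\sqrt2)\|e\|_S\le4\sqrt h\,\|e\|_S$. ∎

### B. Landmarks

The exponential variable in $Z$ is chosen so that the Jensen gap exactly measures the smoothed Hessian.

**Lemma 3.** *For all $x$ and $v$,*
$$J(x)=\tfrac12\operatorname{tr}(\Gamma M(x)),\qquad\|M(x+v)-M(x)\|\le\kappa\|v\|_{\Gamma^{-1}}.$$

*Proof.* Let $u(s)=\mathbb Ef(x+\sqrt s\,\Gamma^{1/2}\xi)$. The heat equation gives $u'(s)=\frac12\operatorname{tr}\big(\Gamma\,\mathbb E\nabla^2f(x+\sqrt s\,\Gamma^{1/2}\xi)\big)$, which is bounded. Therefore
$$J(x)=\mathbb Eu(\tau)-u(0)=\int_0^\infty u'(s)\exp(-s)\,ds=\tfrac12\operatorname{tr}(\Gamma M(x)).$$
Given $\tau$, the laws of $Z+v$ and $Z$ are at total variation distance at most $\|v\|_{\Gamma^{-1}}/\sqrt{2\pi\tau}$. The second claim follows from $\mathbb E\tau^{-1/2}=\sqrt\pi$ and $0\preceq\nabla^2f\preceq\kappa I$. ∎

A violation reveals a direction along which $f$ curves more than its smoothed version. A random move along that direction lowers the gap in expectation.

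**Lemma 4.** *Let $G=\nabla f(x+e)-\nabla f(x)$ and $v=\frac12W^{-1}G$. Suppose that $\|G\|_{W^{-1}}^2>4\langle G,e\rangle+4\beta$, and that $M\preceq W$ on the segment $[x-v,x+v]$. Then*
$$\tfrac12\big(J(x+v)+J(x-v)\big)\le J(x)-\beta/2.$$

*Proof.* Put $q=\|G\|_{W^{-1}}^2$ and $F(y)=\mathbb Ef(y+Z)$. Since $\nabla^2F=M$,
$$F(x+v)+F(x-v)-2F(x)\le\|v\|_W^2=q/4.$$
Convexity, applied at $x+e$ and then at $x$, gives
$$\begin{aligned}f(x+v)&\ge f(x+e)+\langle\nabla f(x+e),v-e\rangle\\&\ge f(x)+\langle\nabla f(x),v\rangle+\langle G,v-e\rangle.\end{aligned}$$
Also $f(x-v)\ge f(x)-\langle\nabla f(x),v\rangle$. Adding these inequalities,
$$f(x+v)+f(x-v)-2f(x)\ge q/2-\langle G,e\rangle.$$
The second difference of $J=F-f$ is thus at most $\langle G,e\rangle-q/4<-\beta$. ∎

### C. Contraction of the Error

**Lemma 5.** *Fix everything learned before epoch $k$. Assume (12), and assume that steps 1 and 3 always meet their specifications. Let $e$ be a fresh censored error for this epoch, and let $V=\mathbb E\|e\|_P^2$. Over $e$ and the training of the epoch, a violation occurs with probability at most $3\alpha$. If $\mathcal G$ is the event that the epoch is consistent and has no violation, then*
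$$\mathbb E\big[\|e^+\|_P^2\,\mathbf 1_{\mathcal G}\big]\le\frac{4V+13\rho^2}{80}.$$

*Proof.* Condition on $\hat\Sigma$. Censoring and (11) give
$$\operatorname{tr}(P\hat\Sigma)\le V+3\rho^2\le\frac{4\rho^2}\alpha,\qquad\operatorname{tr}\Gamma\le\frac{4\nu\rho^2}\alpha,\qquad\Gamma\succeq\frac{\nu\rho^2}{p\Lambda}I.\tag{14}$$

*Step 1: the descent phase.* Consider any pair $(x,W)$ visited by Algorithm 1 and any censored incoming error $e$. Put $X=\|e\|_W^2+\rho^2$. Since $P\preceq W\preceq2\kappa P$,
$$X\le4\kappa\rho^2/\alpha\le\sigma^2.\tag{15}$$
If step $t$ is not a violation, then
$$\begin{aligned}\|e^{(t+1)}\|_W^2&=\|e^{(t)}\|_W^2-\tfrac12\langle G^{(t)},e^{(t)}\rangle+\tfrac1{16}\|G^{(t)}\|_{W^{-1}}^2\\&\le\|e^{(t)}\|_W^2-\tfrac14\langle G^{(t)},e^{(t)}\rangle+\tfrac\beta4.\end{aligned}\tag{16}$$
The inner products are nonnegative, and $n\beta=\rho^2$. Hence $\|e^{(t)}\|_W^2\le X$ up to and including the first violating step.

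Suppose the phase is consistent and has no violation. Summing (16) and using (10) gives $\sum_{t=1}^n\|e^{(t)}\|_S^2\le16X$. By convexity of squared norms,
$$\|\bar e\|_S^2\le16X/n,\qquad\|\bar e\|_P^2\le X.\tag{17}$$

*Step 2: the landmark search.* A move $v=\frac12W^{-1}G$ comes from a first violating step. By (15), $\|v\|^2\le\kappa^2X/4\le\kappa^3\rho^2/\alpha$. Then (14) and the choice of $\nu$ give $\|v\|_{\Gamma^{-1}}\le1/(2\kappa)$. By Lemma 3, on the segment $[x-v,x+v]$,
$$M\preceq M(x)+\tfrac12I\preceq\hat M+I\preceq W.$$
Lemma 4 therefore applies to every move. Let $x_{\rm in}$ and $x_{\rm out}$ be the first and last points of the search, and let $N_{\rm mv}\le U$ be the number of moves. Summing the conditional decreases,
$$\mathbb EJ(x_{\rm out})+\tfrac\beta2\,\mathbb EN_{\rm mv}\le\mathbb EJ(x_{\rm in}).\tag{18}$$

By Lemma 3 and (14), $J\le2\kappa\nu\rho^2/\alpha$ everywhere. Thus $\mathbb EN_{\rm mv}\le4\kappa\nu n/\alpha$, and the search reaches $U$ moves with probability at most $\alpha$.

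A pair $(x,W)$ whose violation probability exceeds $\alpha$ passes the test in step 4 with probability at most $\alpha/U$. There are at most $U$ tests. Except with probability $2\alpha$, the final pair thus has violation probability at most $\alpha$. This proves the first claim.

*Step 3: the size of $W$.* Given $Z$, the laws of $c+\sigma\xi+Z$ and $c+\sigma\xi$ are at total variation distance at most $\|Z\|/\sigma$. By (14), $\kappa\mathbb E\|Z\|\le\kappa\sqrt{\operatorname{tr}\Gamma}\le\sigma$. Together with (12), this gives
$$\mathbb EM(x_{\rm in})\preceq H+2I\preceq2P.$$
Lemma 3 and (18) now imply
$$\mathbb E\operatorname{tr}(\hat\Sigma M(x_{\rm out}))=\tfrac2\nu\mathbb EJ(x_{\rm out})\le\tfrac2\nu\mathbb EJ(x_{\rm in})\le2\operatorname{tr}(P\hat\Sigma).$$
The final matrix satisfies $W\preceq M(x_{\rm out})+2P$ and is independent of the fresh error $e$. Since $\Sigma\preceq\hat\Sigma$,
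$$\mathbb EX\le\mathbb E\operatorname{tr}(W\hat\Sigma)+\rho^2\le4\operatorname{tr}(P\hat\Sigma)+\rho^2\le4V+13\rho^2.\tag{19}$$

*Step 4: the reflection phase.* Condition on $(e,x,W)$ such that the descent phase is consistent and has no violation. The vectors
$$Y_j=R(a_j+\bar e)-R(a_j),\qquad j\in[m],$$
are independent and identically distributed, with $\|Y_j\|_P\le\|\bar e\|_P$. By (15) and (17), Lemma 2 applies to $\bar e$. Their average $\bar Y$ therefore satisfies
$$\mathbb E\|\bar Y\|_P^2\le16h\|\bar e\|_S^2+\frac{\|\bar e\|_P^2}m\le\frac{256hX}n+\frac Xm\le\frac X{100}.\tag{20}$$

It remains to compare $e^+$ with $\bar Y$. Put $a_j'=z_j+P^{-1}\nabla f(z_j)$. Then $\operatorname{prox}(a_j')=z_j$, and the stopping rule in step 5 of Algorithm 1 gives $\|a_j'-a_j\|_P\le\rho/400$.

The minimizer $d_j^*$ of $\varphi_j$ solves
$$\nabla f(z_j+\bar e+d_j^*)-\nabla f(z_j)+Pd_j^*=0.$$
This says that $z_j+\bar e+d_j^*=\operatorname{prox}(a_j'+\bar e)$, and hence
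$$\bar e+2d_j^*=R(a_j'+\bar e)-R(a_j').$$
Nonexpansiveness of $R$ gives $\|d_j^*\|_P\le\|\bar e\|_P$ and $\|\bar e+2d_j^*-Y_j\|_P\le\rho/200$.

For a consistent pair $y,y'$, convexity and $hS\preceq P$ give
$$f(y')-f(y)-\langle\nabla f(y),y'-y\rangle\le\langle\nabla f(y')-\nabla f(y),y'-y\rangle\le h^2\|y'-y\|_P^2.$$
So on $\mathcal G$, inequality (3) holds for each $\varphi_j$ with $L=3h^2\ge2h^2+1$. By (4) and the choice of $n'$, we get $\|\hat d_j-d_j^*\|_P\le\|\bar e\|_P/400$. Substituting into (8), on $\mathcal G$,
$$\|e^+-\bar Y\|_P\le\frac{\rho+\|\bar e\|_P}{200}\le\frac{\sqrt X}{100}.$$
By (20) and Minkowski's inequality, the conditional expectation of $\|e^+\|_P^2\mathbf 1_{\mathcal G}$ is at most $(0.11)^2X\le X/80$. Averaging and applying (19) completes the proof. ∎

Let $e_K$ denote the true error after all $K$ epochs. We say that a run *fails* if $\|e_K\|>\varepsilon r$.

**Proposition 1.** *For any $\chi\in[1,2\kappa]$ and $I\preceq S\preceq4\kappa I$, Algorithm 1 has expected cost polynomial in $p$, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$. Over training and a fresh $e_0$, the probability that the run is consistent and fails is at most $\delta$.*

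*Proof.* We first implement the two estimates. The matrix $P^{1/2}ee^\top P^{1/2}$ has Frobenius norm at most $\rho^2/\alpha$. Choose enough samples that the sample mean $\tilde\Sigma$ of $ee^\top$ satisfies $\|P^{1/2}(\tilde\Sigma-\Sigma)P^{1/2}\|\le\rho^2/p$. Then $\hat\Sigma=\tilde\Sigma+(2\rho^2/p)P^{-1}$ satisfies (11).

For step 3, integration by parts gives
$$M(x)=\mathbb E\big[\tau^{-1/2}(\nabla f(x+Z)-\nabla f(x))\,\xi^\top\Gamma^{-1/2}\big].$$
The integrand has Frobenius norm at most $\kappa\sqrt{\operatorname{cond}(\Gamma)}\,\|\xi\|^2$, and $\operatorname{cond}(\Gamma)\le4p\Lambda/\alpha$ by (14). Take a sample mean and project it as in Lemma 1.

By Chebyshev's inequality, polynomially many samples make each estimate accurate except with probability $\alpha/(U+2)$. An epoch uses at most $U+2$ estimates.

Step 5 minimizes a function with condition number $O(\Lambda)$, starting from a gradient of expected norm at most $\operatorname{poly}(p,\kappa)\,\sigma$. Since $\log(\sigma/\rho)$ is polynomially bounded, so is the expected number of iterations. All other loops have polynomial length. This proves the cost bound.

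For the probability bound, condition on (12), and replace every inaccurate sample mean by its exact expectation. This changes the algorithm with probability at most $K\alpha$, and Lemma 5 applies to the modified algorithm.

Let $\tilde e_k$ be the censored error after $k$ epochs, before the size check that precedes epoch $k$. We claim that $\mathbb E\|\tilde e_k\|_P^2\le\rho_k^2$, where the expectation includes training. For $k=0$ this follows from $P\preceq\Lambda I$. If it holds for $k$, then $\mathbb EV\le\rho_k^2$, and Lemma 5 gives
$$\mathbb E\|\tilde e_{k+1}\|_P^2\le\tfrac{17}{80}\rho_k^2\le\rho_{k+1}^2.$$

By Markov's inequality, each size check resets the error with probability at most $\alpha$. Each epoch has a violation with probability at most $3\alpha$. A consistent run with neither event has $e_K=\tilde e_K$, and
$$\Pr(\|\tilde e_K\|>\varepsilon r)\le\rho_K^2/(\varepsilon r)^2\le\delta/8.$$
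The total probability is at most $\delta/4+5K\alpha+\delta/8<\delta$. ∎

### D. Learning the Metric

With $S=I$ and $\chi=\kappa$, every run is consistent. Proposition 1 thus already gives a step count proportional to $\kappa^{1/3}$. To replace $\kappa$ by $\kappa_*$, we use inconsistent pairs as cutting planes.

**Proposition 2.** *Given $\nabla f$ and a sampler with $\mathbb E\|e_0\|^2\le r^2$, one can compute, at expected polynomial cost, an anchored optimizer with $T=O(\kappa_*^{1/3}\log(\kappa/(\varepsilon\delta)))$. With probability at least $1-\delta$ over training, it fails on a fresh $e_0$ with probability at most $\delta$.*

*Proof.* Suppose $\chi\ge\kappa_*$, and let $S_*\preceq\kappa I$ be as in (1). Every $S$ with $S_*+I\preceq S\preceq S_*+3I$ lies between $I$ and $4\kappa I$. By (1) and $1$-strong convexity, it satisfies (10) for all pairs. These matrices include a Frobenius ball of radius one.

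Each inequality in (10) is linear in $S$, so an inconsistent pair separates the current $S$ from this ball. A violation of $I\preceq S\preceq4\kappa I$ does the same. Run the ellipsoid method [21] on symmetric matrices, starting from the Frobenius ball of radius $4\kappa\sqrt p$. Each cut multiplies the volume by at most $\exp(-\Omega(1/p^2))$, so at most $O(p^4\log(2p\kappa))$ cuts can occur.

Start with $\chi=1$. Whenever this budget of cuts is exceeded, double $\chi$ and restart the ellipsoid method. Then $\chi\le2\kappa_*$ throughout, and the total number of cuts is at most $N_c=O(p^4\log^2(2p\kappa))$.

A *trial* at an admissible center $S$ runs Algorithm 1 with $\delta/4$ in place of $\delta$. It then simulates the resulting optimizer on
$$s=\big\lceil2\delta^{-2}\log(2(N_c+1)/\delta)\big\rceil$$
fresh errors. There are three outcomes:

- If some run is inconsistent, make a cut.
- Otherwise, if at most a fraction $\delta/2$ of the runs fail, accept the optimizer.
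- Otherwise, repeat the trial.

By Proposition 1, the expected fraction of runs that are consistent and fail is at most $\delta/4$. The third outcome therefore has probability at most $1/2$, and the expected number of trials is at most $2(N_c+1)$.

By Hoeffding's inequality, an optimizer whose failure probability exceeds $\delta$ is accepted with probability at most $\exp(-s\delta^2/2)$. Summing over the trials bounds the probability of such an acceptance by $\delta$. Finally, $T=O(K\chi^{1/3})$ has the stated order. ∎

### E. Proof of Theorem 1

Let $\omega=\varepsilon\delta r/(2\sqrt p)$. Run gradient descent from the origin on each training loss until its gradient norm is at most $\omega$. This gives $\hat\theta_i$ with $\|\hat\theta_i-\theta_i^*\|\le\omega$, at expected cost $O(\kappa\log(\kappa r/\omega))$ per task.

Condition on the first task, and take $f(x)=l_1(x+\hat\theta_1)$ as the landscape. Its gradient is available, and its minimizer has norm at most $\omega$. Every task thus has $\|\Delta-\theta^*\|\le\omega$. It suffices to achieve $\|e_K\|\le\varepsilon r/2$.

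*(a)* Initialize the optimizer at $\zeta\sim\mathcal N(0,(r^2/p)I)$, so that its true initial error is $\zeta-\Delta$. As the sampler, use $\zeta-\hat\theta_i$, with a fresh $\zeta$ and a fresh training task for each sample. Its second moment is at most $r^2+(r+\omega)^2\le4r^2$.

Since $\|\hat\theta_i-\Delta_i\|\le2\omega$, the sampled and true initial errors are at total variation distance at most $\omega\sqrt p/r\le\delta/2$. Proposition 2, applied with parameters $(2r,\varepsilon/4,\delta/2)$, proves (a).

*(b)* Initialize the optimizer at $\zeta\sim\mathcal N(0,(2r/\delta)^2I)$, and use $\zeta$ itself as the sampler. This needs no further training tasks. For every shift with $\|\Delta\|\le2r$, the laws of $\zeta-\Delta$ and $\zeta$ are at total variation distance at most $\delta/2$. Proposition 2, applied with parameters
$$\big(2r\sqrt p/\delta,\ \varepsilon\delta/(4\sqrt p),\ \delta/2\big),$$
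proves (b). ∎

**Remark 1.** The learned optimizer stores $O(Kp^2)$ numbers and performs $O(p^2)$ operations per gradient. This matches the full-matrix update of [1], apart from the logarithmic factor $K$ in storage. For least squares, $\kappa_*=1$ and Theorem 1 gives logarithmically many steps, whereas [1] needs only one.

**Remark 2.** The proof uses exact translates, exact gradients and curvature bounds on all of $\mathbb R^p$. Landmarks and anchors can lie at distance $r\cdot2^{\operatorname{poly}}$ from the minimizer. The lower bounds for untrained methods also allow arbitrary query points, so the comparison is in the same oracle model. We do not assume that $f$ becomes simpler far away: it may, for example, be a quadratic plus a periodic function.

## VI. Conclusion

Meta-learning on shifted tasks provides more than a preconditioner. For every smooth, strongly convex landscape, polynomial meta-training lowers the exponent of the best preconditioned condition number from $1/2$ to $1/3$. The optimizer achieves this by learning where to evaluate gradients as well as how to scale them.

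We have not proved that $1/3$ is optimal for polynomial meta-training, and the constants in our construction are too large for direct use. It remains open whether the exponent can be lowered further, whether queries at polynomial distance suffice, and whether the speedup survives when tasks are only approximate translates.
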